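# Low contrastive dimension makes topic posteriors learnable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for contrastive learning usually describe the solution of the contrastive problem and assume that it can be found. We prove that, for topic models, the existence of a good representation is enough. If some low-dimensional embedding reveals the topic posterior to linear models, even crudely, then an accurate low-dimensional embedding of documents shorter by a polylogarithmic factor can be learned from unlabeled data in quasi-polynomial time. Nothing else is assumed about the topics, their number, or their prior. We also show that some shortening is necessary, and so is the quasi-polynomial cost.

## 1 Introduction

A useful representation of documents lets a linear model, trained on few labels, predict about as well as Bayesian inference in the true generative model. Fitting that model is one way to obtain such a representation, but it requires a correct parametric form and a tractable inference procedure.

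Contrastive learning promises to avoid both requirements. Tosh, Krishnamurthy and Hsu (2020) studied the classifier that best distinguishes two halves of one document from halves of different documents. They showed that its odds expose posterior moments of the topic proportions to linear models. Their finite-sample guarantee assumes that this classifier can be learned. The classifier encodes the posterior, so the difficulties of modeling and inference move into that assumption. An unrestricted prior can have exponentially many degrees of freedom, and it is not clear that any small function class contains a good solution.

In this work, we derive learnability from the property one hopes to exploit: that a low-dimensional linear representation exists. We assume only that the contrastive operator on documents of length $M$ has at most $D$ eigenvalues above $1/2$. For somewhat shorter documents, we then learn the document distribution, the optimal contrastive classifier, and an embedding that reveals every bounded posterior mean.

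### 1.1 Related work

Luo et al. (2022) replaced the anchor words of Tosh et al. (2020) by linear independence of the topics, still assuming that the self-supervised objective is nearly minimized. HaoChen et al. (2021) bounded the error of linear probes through the spectrum of the contrastive operator, assuming that the hypothesis class contains a population minimizer. Saunshi et al. (2022) showed that analyses which ignore the hypothesis class can be vacuous. Our result identifies a broad setting in which the spectrum itself supplies a hypothesis class and an algorithm.

Provable algorithms for topic models typically need anchor words (Arora et al., 2012) or a Dirichlet prior with independent topics (Anandkumar et al., 2012). Li et al. (2015) learn arbitrary priors over $K$ topics, at a cost exponential in $K$. For continuous data, Li and Liu (2022) and Diakonikolas and Kane (2024) learn location mixtures using moment tensors of low rank. Our hypothesis restricts neither the number of topics nor the rank.

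Two of our tools have close precedents. Chandrasekaran et al. (2026) show that, under a pinned Poincaré inequality on the cube, noise exponentially damps functions orthogonal to low-degree polynomials. Lemma 4 is an analogue for latent variables, and its proof is in the spirit of the adjusted polynomials of Li and Liu (2022). Lemma 3 adapts region growing and recursive spectral partitioning (Leighton and Rao, 1999; Kannan et al., 2004), and parallels the expander partitions of Oveis Gharan and Trevisan (2014).

The main new step is Theorem 5. It shows that a spectral condition checked only on low-degree polynomials controls the true posterior.

### 1.2 Overview of results

In Section 3, we give an algorithm that splits the corpus along polynomial features that are correlated between two parts of a document. It then fits a next-word regression in each cell.

In Section 4, we show that when no such feature remains, low-degree regression computes every posterior mean.

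In Section 5, we prove the main result, Theorem 7. To embed documents of length $m$, the algorithm takes time $N^{O(t^4)}$. Here $N$ is proportional to $DMV/\varepsilon$, where $V$ is the vocabulary size and $\varepsilon$ the accuracy, and $t=\lceil\log N/\log(M/m)\rceil$. This is quasi-polynomial when $M/m$ is polylogarithmic, and polynomial when $M/m\ge N^{\Omega(1)}$.

In Section 6, we show that $N^{\Omega(t)}$ documents are necessary even when $D=2$, and that no accurate low-dimensional embedding need exist when $m=M$.

## 2 Setup

Let $\mathcal V$ be a vocabulary of $V\ge2$ words. A topic model draws proportions $w$ from a prior, and then draws words independently from $\theta=\sum_i w_iO(\cdot\mid i)$. We allow any prior and any number of topics, so a topic model is an arbitrary distribution $\nu_\star$ of $\theta$ on the simplex.

A function of $w$ has the same posterior mean as its conditional expectation given $\theta$, so we consider only functions $F(\theta)$. For any distribution $\nu$ of $\theta$, write $P_\nu$ and $\mathbb E_\nu$ for the joint law of $\theta$ and the words.

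Let $x,x'\in\mathcal V^M$ be drawn independently from the same $\theta\sim\nu_\star$. The optimal contrastive classifier $f^\star$ has odds $g^\star(x,x')=P(x,x')/(P(x)P(x'))$. These odds are the kernel of the *contrastive operator*
$$(\mathcal Ku)(x)=\sum_{x'}g^\star(x,x')u(x')P(x')=\mathbb E[u(x')\mid x].$$
Its eigenvalues lie in $[0,1]$. The **contrastive dimension** at length $M$ is the number of eigenvalues greater than $1/2$.

**Proposition 1.** *The contrastive dimension is at most $D$ if and only if some $\psi:\mathcal V^M\to\mathbb R^D$ satisfies*
$$\min_a\mathbb E\big(\mathbb E[F\mid x]-a^\top\psi(x)\big)^2\le\tfrac12\mathbb EF^2\qquad\text{for all }F\in L^2(\nu_\star).$$

*Proof.* The map $A:F\mapsto\mathbb E[F\mid x]$ has $AA^*=\mathcal K$. Its best rank-$D$ approximation has squared operator-norm error $\lambda_{D+1}(\mathcal K)$. ∎

**Assumption 1.** The contrastive dimension of $\nu_\star$ at length $M$ is at most $D$.

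This is our only assumption on the model. A single-topic model with $K$ topics satisfies it with $D=K$. Section 6 gives examples with $D=2$ and exponential rank.

**Parameters.** Fix absolute integer constants $1\ll c_1\ll\dots\ll c_5\ll c_\star$, each large enough given the previous ones, with $8\mid c_4$. Given $\varepsilon\in(0,1)$ and a target length $m$, put
$$N=\lceil c_\star DMV/\varepsilon\rceil,\qquad k=M/m,\qquad t=\lceil\log N/\log k\rceil.$$
We require $k\ge(\log N)^{c_\star}$. Set
$$\tau=N^{-c_1},\quad t_i=(c_2t)^i,\quad T=3t_4,\quad\gamma=N^{-c_3T},\quad\ell=\lceil\log_2\gamma^{-3}\rceil,$$
$$\delta=1/(c_4\ell^2),\quad R=c_5\ell^5,\quad B=\lfloor M/R^2\rfloor,\quad\rho=144(T+1)m/B.$$
Since $T=O(\log^4N)$ and $R=O(\log^{25}N)$, we have $B\ge m$ and
$$\tfrac1N\le\rho\le\tfrac{(\log N)^{60}}k\le k^{-1/2},\qquad2e^{-R\delta^2/2}\le\gamma^4,\qquad\rho^{t_{i+1}/2}\le\tau^{10}N^{-10t_i}\quad(0\le i\le3).\tag{1}$$

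**Smoothing.** We use the following standard fact.

> (TV) If two laws of $(Y,x)$, with $Y\in[0,1]$, are $\eta$-close in total variation, then their conditional means $\mathbb E[Y\mid x]$ differ by at most $2\eta$ in $L^1$.

Replace each training word by a uniform word with probability $V/N^2$. This can only decrease $\|\mathbb E[F\mid x]\|$, so it preserves Assumption 1. It changes the law of a label and $m$ words by at most $1/N$ in total variation. At a cost of $O(1/N)$ in the final errors, we therefore assume $\theta_v\ge N^{-2}$ for all $v$.

**Polynomials.** A function on $\mathcal V^s$, $s\le m$, has *degree at most $j$* if it is a sum of functions of at most $j$ words each. For such a function and any $\nu$,
$$\|h\|_\infty\le N^{2j}\|h\|_{L^2(P_\nu)}.\tag{2}$$
Indeed, for fixed $\theta$, the squares of the product orthonormal basis functions of degree at most $j$ sum to at most $(1+mN^2)^j$ at every point.

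For computation we use the basis of indicators $1[x_S=y]$, where $|S|\le j$ and $y$ avoids one fixed word. It has at most $(1+mV)^j$ elements. Each coefficient is a signed sum of at most $2^j$ values, so the Euclidean norm of the coefficients is within a factor $N^j$ of $\|h\|_\infty$.

When $\nu$ and $s$ are clear, $\Pi_jF$ denotes the $L^2(P_\nu)$ projection of $F(\theta)$ onto functions of $x_{1:s}$ of degree at most $j$. Thus $\Pi_\infty F=\mathbb E_\nu[F\mid x_{1:s}]$. These projections are symmetric in the words.

## 3 Contrastive learning algorithm

For $h:\mathcal V^m\to\mathbb R$, let $\bar h:\mathcal V^B\to\mathbb R$ average $h$ over all ordered choices of $m$ distinct positions in a block of $B$ words. Put
$$H(\theta)=\mathbb E[h\mid\theta],\qquad\sigma_h^2(\theta)=\operatorname{Var}(\bar h\mid\theta).$$
For a string $y$ of length at most $T$, let $\theta^y=\prod_i\theta_{y_i}$ and
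$$\Psi_y(h)=\min_{c\in\mathbb R}\mathbb E_\nu\Big[\theta^y\big((H-c)^2-8\sigma_h^2\big)\Big].$$
This quadratic form is a contrastive objective among documents that begin with $y$. It rewards variation of $\bar h$ between documents and penalizes variation between two blocks of one document.

**Definition.** For $d\in\{T,\infty\}$, call $\nu$ *$d$-flat* if $\Psi_y(h)\le\sqrt\gamma\,\|h\|_\infty^2$ for all $|y|\le T$ and all $h$ of degree at most $d$.

A function $h$ with $\|h\|_\infty\le1$ *separates* $\nu$ if, for every $c$,
$$\nu\{|H-c|>2\sigma_h+\gamma\}>2\gamma.$$
Call $\nu$ *cohesive* if no function, of any degree, separates it.

**Lemma 2.** *Suppose $\|h\|_\infty\le1$, $h$ does not separate $\nu$, and $\nu'\le b\nu$ is a distribution. Then $\Psi_y(h)\le10b\gamma$ under $\nu'$. In particular, if $\nu$ is cohesive and $b\le\gamma^{-1/3}$, then $\nu'$ is $\infty$-flat.*

*Proof.* Take $c$ witnessing that $h$ does not separate $\nu$, and clip it to $[-1,1]$. Outside a set of $\nu'$-mass at most $2b\gamma$, we have $(H-c)^2\le8\sigma_h^2+2\gamma^2$. On that set, $(H-c)^2\le4$. ∎

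A *cell* is a set $C\subseteq\mathcal V^{RB}$. Its mass is $P_\nu(z\in C)$, where $z$ is a segment of $RB$ words. We write $\nu_C$ for the law of $\theta$ given $z\in C$.

---

**Algorithm 1: Recursive contrastive splitting**

**Split$(\nu)$.** View a fresh segment $z$ as $R$ blocks of $B$ words. Start with the one-cell partition. While an unaccepted cell $C$ has estimated mass at least $1/(150D)$:

1. For each $|y|\le T$, estimate the matrix of $\Psi_y$ under $\nu_C$ in the degree-$T$ basis. If no eigenvalue exceeds $\gamma^{3/4}$, accept $C$.
2. Otherwise take an eigenvector $h$ whose eigenvalue exceeds $\gamma^{3/4}$, scaled so that $\gamma^{1/20}\le\|h\|_\infty\le1$. (Dividing by the $\ell_1$ norm of its coefficients does this.) Let $Z$ be the fraction of blocks of $z$ on which $\bar h\ge c$. Find $c\in\gamma\mathbb Z\cap[-2,2]$ and $\zeta\in\delta\mathbb Z\cap[0,1]$ for which the estimates certify
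$$\min\{P_\nu(C,Z<\zeta),P_\nu(C,Z\ge\zeta)\}\ge\max\{\gamma^3,\ 200\ell\,P_\nu(C,\ \zeta-\delta\le Z<\zeta+\delta)\}.\tag{3}$$
Replace $C$ by $C\cap\{Z<\zeta\}$ and $C\cap\{Z\ge\zeta\}$.

**Main procedure.**

1. Run Split on the corpus and set aside the documents in accepted cells. Repeat on the remaining documents, with a fresh segment, until their estimated fraction is below $\varepsilon/100$.
2. In each accepted cell $C$, for each $s<m$ and $v\in\mathcal V$, regress $1[x_{s+1}=v]$ on degree-$t_1$ functions of fresh words $x_{1:s}$. Clip the predictions to $[N^{-2},1]$ and normalize over $v$. Let $Q_C$ be the resulting autoregressive law on $\mathcal V^m$.
3. Let $\hat w_C$ be the estimated fractions of documents in the accepted cells, normalized to sum to one. Output
$$Q=\sum_C\hat w_CQ_C,\qquad\phi(x)=\big(\hat w_CQ_C(x)/Q(x)\big)_C.$$

---

Every expectation is estimated to within $\gamma^4$ from fresh documents, and the analysis conditions on this event.

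The matrix of $\Psi_y$ is determined by observable expectations. For example,
$$\mathbb E[\theta^yH^2]=\mathbb E\big[1[x^0=y]\,\bar h(x')\bar h(x'')\big]$$
for disjoint parts $x^0,x',x''$ of a document. Replacing $\bar h(x')\bar h(x'')$ by $\frac12(\bar h(x')-\bar h(x''))^2$ gives $\mathbb E[\theta^y\sigma_h^2]$. Since $\mathbb E\theta^y\ge N^{-2T}$, the estimated matrix has operator-norm error at most $\gamma$.

**Lemma 3.** *Let $\nu\le\nu_\star/\gamma$. Every search in Split$(\nu)$ succeeds, and there are at most $\gamma^{-3}$ splits. The accepted cells have total mass at least $1/2$. Each has mass at least $1/(200D)$, and each $\nu_C$ is $T$-flat.*

*There also exist disjoint cells with the same mass bounds for which each $\nu_C$ is cohesive.*

The proof is in Appendix A.1. It is the only place where Assumption 1 enters.

## 4 Recovering topic posteriors

The algorithm checks only $T$-flatness. In this section we show that this suffices for posterior inference.

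### 4.1 The cohesive case

Flatness makes the high-degree part of a posterior mean decay geometrically.

**Lemma 4.** *If $\nu$ is $d$-flat, $|F|\le1$, $s\le m$ and $j\le T$, then*
$$\|\Pi_dF-\Pi_jF\|_{L^2(P_\nu)}^2\le2\rho^{j+1}.$$

The proof is in Appendix A.2. For cohesive $\nu$ we may take $d=\infty$, so every posterior mean is close to a low-degree polynomial. For $d=T$, the lemma compares two polynomials and says nothing yet about the true posterior.

### 4.2 The general setting

**Theorem 5.** *Under Assumption 1, let $\nu\le N\nu_\star$ be $T$-flat. For every $F$ with values in $[0,1]$ and every $s\le m$,*
$$P_\nu\Big(\big|\Pi_{t_3}F-\mathbb E_\nu[F\mid x_{1:s}]\big|>N^{-5}\Big)\le N^{-5}.$$

We will cover $\nu$ by cohesive pieces, which the algorithm never finds. The polynomial projections of their posterior weights turn out to obey Bayes' rule, one word at a time. Since they start from the correct prior weights, they must track the true posterior.

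Call $G(\theta)\in[0,1]$ a *piece* if $\alpha=\mathbb E_\nu G>0$ and $\mu=G\nu/\alpha$ is at most twice a cohesive distribution. For $x\in\mathcal V^s$ define
$$X_s(x)=\Pi_{t_3}G(x),\qquad Y(x,v)=\Pi_{t_4}\theta_v(x),\qquad q(x,v)=\mathbb E_\mu[\theta_v\mid x],$$
with both projections taken under $\nu$. Write $\lesssim$ for inequality up to a factor $N^{O(1)}$ whose exponent does not depend on $c_1,\dots,c_\star$.

**Lemma 6.** *Let $\nu$ be $T$-flat and let $G$ be a piece. There are probability vectors $\hat q(x,\cdot)$ such that, for all $s<m$ and $v\in\mathcal V$,*
$$\mathbb E_\mu|\hat q(x,v)-q(x,v)|\lesssim\tau,\qquad\mathbb E_\nu\big|X_{s+1}(xv)Y(x,v)-X_s(x)\hat q(x,v)\big|\lesssim\sqrt\tau.$$

The proof is in Appendix A.3. Because $\hat q$ is a probability vector, errors will add over the $m$ steps instead of multiplying.

*Proof of Theorem 5.* Apply the second part of Lemma 3 to $\nu$, then to the normalized remainder, and so on, until the remainder has mass at most $\tau$. Until then, each normalized remainder is at most $N\nu_\star/\tau\le\nu_\star/\gamma$.

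This gives $J\le200D\lceil\log_2(1/\tau)\rceil\le N^2$ functions $G_1,\dots,G_J$, with each $G_i\nu$ cohesive after normalization. The function $G_0=1-\sum_{i\ge1}G_i$ lies in $[0,1]$ and has $\mathbb E_\nu G_0\le\tau$.

Write $P=P_\nu$ and $\Pi=\Pi_{t_3}$. For $x\in\mathcal V^s$ define the possibly signed quantities
$$\tilde P(x)=\prod_{r<s}Y(x_{1:r},x_{r+1}),\qquad W(x)=\tilde P(x)/P(x).$$
Let $\Omega_s$ consist of those $x\in\mathcal V^s$ with $|W(x_{1:r})|\le2$ for every $r<s$.

For a piece $G$, let $\hat P$ be the autoregressive law defined by $\hat q$, and put $\Delta_s=X_s\tilde P-\alpha\hat P$. Then $\Delta_0=0$ and
$$\Delta_{s+1}(xv)=\Delta_s(x)\hat q(x,v)+\tilde P(x)\big(X_{s+1}(xv)Y(x,v)-X_s(x)\hat q(x,v)\big).$$
If $xv\in\Omega_{s+1}$, then $x\in\Omega_s$ and $|\tilde P(x)|\le2P(x)$. Summing absolute values and using Lemma 6 gives $\sum_{x\in\Omega_s}|\Delta_s(x)|\lesssim\sqrt\tau$.

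Replacing $q$ by $\hat q$ one position at a time gives $\|\hat P-P_\mu\|_1\lesssim\tau$. Since $\alpha P_\mu(x)/P(x)=\mathbb E_\nu[G\mid x]$, we obtain
$$\mathbb E_\nu\Big[1_{\Omega_s}\big|W\,\Pi G-\mathbb E_\nu[G\mid x]\big|\Big]\lesssim\sqrt\tau.\tag{4}$$
For $i\ge1$, both $G_i$ and $\frac{1+F}2G_i$ are pieces. By linearity, (4) also holds with $G$ replaced by $1-G_0$ or by $F(1-G_0)$.

Apply Markov's inequality and a union bound, using $\|\Pi(F'G_0)\|\le\sqrt\tau$ for $F'\in\{1,F\}$. Outside an event of probability $\lesssim\tau^{1/4}$, the following hold for all $s\le m$ and both choices of $F'$:

- $|\Pi(F'G_0)|\le\tau^{1/4}$ and $\mathbb E_\nu[F'G_0\mid x_{1:s}]\le\tau^{1/4}$;
- if $x_{1:s}\in\Omega_s$, then $\big|W\,\Pi(F'(1-G_0))-\mathbb E_\nu[F'(1-G_0)\mid x_{1:s}]\big|\le\tau^{1/4}$.

Taking $F'=1$ shows that $x_{1:s}\in\Omega_s$ implies $|W(x_{1:s})-1|\le4\tau^{1/4}$. This in turn implies $x_{1:s+1}\in\Omega_{s+1}$. By induction, the bound on $W$ holds for every $s$.

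Taking $F'=F$ now gives $|\Pi F-\mathbb E_\nu[F\mid x_{1:s}]|=O(\tau^{1/4})$. The theorem follows for large enough $c_1$. ∎

## 5 Error analysis

We can now state the guarantee for the whole procedure.

**Theorem 7.** *Let a topic model have contrastive dimension at most $D$ at length $M$. Let $N=\lceil c_\star DMV/\varepsilon\rceil$, suppose $M/m\ge(\log N)^{c_\star}$, and put $t=\lceil\log N/\log(M/m)\rceil$.*

*Algorithm 1 uses $N^{O(t^4)}$ time and unlabeled documents of length $M$. With probability at least $1-1/N$, it returns a distribution $Q$ on $\mathcal V^m$ and an embedding $\phi$ of dimension $L=O(D\log(2/\varepsilon))$, both computable in time $N^{O(t)}$, with the following properties.*

*(a) The law of an $m$-word document is within $\varepsilon$ of $Q$ in total variation.*

*(b) For every $F$ with values in $[0,1]$, there is $a\in[0,1]^L$ with*
$$\mathbb E\big(\mathbb E[F\mid x_{1:m}]-a^\top\phi(x_{1:m})\big)^2\le\varepsilon+(\log N)^{c_\star}\,\frac mM.$$

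*(c) For views $x,x'$ of length $s\le m/2$, the classifier*
$$\hat f(x,x')=\frac{Q(xx')}{Q(xx')+Q(x)Q(x')}$$
*satisfies $\mathbb E(\hat f-f^\star)^2\le\varepsilon$ under the equal mixture of positive and negative pairs. Here $Q$ denotes prefix probabilities.*

*Proof.* **Resources.** By Lemma 3, each round halves the remaining mass and accepts at most $200D$ cells. There are $O(\log(2/\varepsilon))$ rounds, which gives the bound on $L$. A round starts only when the remaining mass is at least $\varepsilon/200$. Hence Lemma 3 applies in every round, and every accepted cell has $\nu_C\le N\nu_\star$.

There are at most $R/2$ rounds, so the segments use at most $R^2B/2\le M/2$ words. Each estimate needs at most $T+2B\le M/2$ further words.

The algorithm estimates $\gamma^{-O(1)}$ bounded expectations to accuracy $\gamma^4$, each conditional on an event of probability at least $1/N$. Block averages of basis functions are computable from word counts. Hoeffding's inequality gives the stated success probability at total cost $\gamma^{-O(1)}=N^{O(t^4)}$.

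**Error within a cell.** Fix an accepted cell $C$. Theorem 5 with $F=\theta_v$, together with Lemma 4, gives
$$\mathbb E_{\nu_C}\min\big\{1,|\Pi_{t_1}\theta_v-\mathbb E_{\nu_C}[\theta_v\mid x_{1:s}]|\big\}\le3N^{-5}.$$
By (2) and the coefficient bound following it, the regression Gram matrix has least eigenvalue at least $N^{-6t_1}$. The estimated regression is therefore uniformly within $N^{-5}$ of $\Pi_{t_1}\theta_v$.

Clipping does not increase the error, and normalization at most doubles it in $\ell_1$. Summing over words and positions shows that $Q_C$ is within $N^{-3}$ of $P_{\nu_C}$ in total variation.

Put $a_C=\mathbb E_{\nu_C}F$. Theorem 5 and Lemma 4 with $j=0$ give
$$\mathbb E_{\nu_C}\big(\mathbb E_{\nu_C}[F\mid x]-a_C\big)^2\le4\rho+2N^{-5}.\tag{5}$$

**Combining cells.** Let $C$ now be the random cell assigned to an auxiliary document drawn from the same $\theta$ as $x$. The probability that no cell is assigned is at most $\varepsilon/50$; in that case put $a_C=0$. The law of $(C,x)$ is within $\varepsilon/40$ of $\hat w_CQ_C(x)$, which proves (a).

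For (b), write
$$\mathbb E[F\mid x]-a^\top\phi(x)=\mathbb E\big[\mathbb E[F\mid x,C]-a_C\mid x\big]+\big(\mathbb E[a_C\mid x]-a^\top\phi(x)\big).$$
By (5) and Jensen's inequality, the first term has second moment at most $4\rho+\varepsilon/40$. By (TV), the second has second moment at most $\varepsilon/20$. The total is at most $8\rho+\varepsilon/2$.

For (c), the labeled contrastive distributions built from $Q$ and from the true law are $\varepsilon/20$-close, so (TV) applies again. All three bounds leave room for the $O(1/N)$ cost of smoothing. ∎

Part (c) supplies, for these document lengths, the kind of learning guarantee that Tosh et al. (2020) assume. Part (b) holds simultaneously for all bounded labels and involves no condition number. Since $\phi(x)$ is a probability vector and $a\in[0,1]^L$, the downstream problem is bounded least squares in $L$ dimensions.

## 6 Lower bounds

We first show that the dependence on $t$ cannot be removed, even with labels and unlimited computation.

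**Theorem 8.** *Suppose $k=M/m\ge8\log^2M$ and $r=\lfloor\log(M/50)/(2\log k)\rfloor\ge4$. There is a family of topic models with $V\le M^3$ and contrastive dimension at most $2$ at length $M$, each with a label $F(\theta)\in\{0,1\}$, with the following property. Any learner given $n\le M^{r-3}/800$ labeled documents, of any length, has*
$$\mathbb E\big(\hat F(x_{1:m})-\mathbb E[F\mid x_{1:m}]\big)^2\ge1/5$$
*on some member of the family.*

*Proof.* The family is indexed by functions $f:\{0,\dots,M-1\}^{r-1}\to\{0,1\}$. To draw $\theta$, choose a uniform bit $b$. For each of $2M$ slots $j$, choose an independent uniform key $\kappa_j$ in the domain of $f$, and form the length-$r$ string $c_j=(\kappa_j,f(\kappa_j)\oplus b)$. Let $\theta$ be uniform on the $2Mr$ words $(j,i,c_{j,i})$. The label is $b$.

To bound the contrastive dimension, take any $G$ with $\mathbb E[G\mid b]=0$. Reveal $b$, the set $I$ of slots hit by $M$ words, and the strings $c_I$. This is at least as informative as the document. Decompose $G=\sum_{S\ne\emptyset}G_S$ orthogonally over the slots, which are independent given $b$. Each slot is hit with probability at most $1/2$, so
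$$\|\mathbb E[G\mid x_{1:M}]\|^2\le\sum_{S\ne\emptyset}P(S\subseteq I)\|G_S\|^2\le\tfrac12\|G\|^2.$$
This holds on a subspace of codimension $2$.

Next, take $r$ disjoint groups of $\lfloor m/r\rfloor$ words. Call slot $j$ *covered* if, for every $i$, group $i$ contains position $(j,i)$. This has probability at least $(8kr^2)^{-r}\ge k^{-2r}\ge50/M$. The events for distinct slots are negatively correlated. By Chebyshev's inequality, some slot is covered with probability at least $0.99$. A covered slot determines $b$, so the Bayes squared error is at most $0.01/4$.

Finally, draw $f$ uniformly. With probability at least $1-4(n+1)M^{3-r}\ge0.99$, the test keys differ from one another and from all training keys. On this event, $b$ is independent of the training data and the test document. The learner's squared error is therefore at least $0.99/4$. Subtracting the Bayes error proves the claim. ∎

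For constant $\varepsilon$, these models have $N=O(M^4)$ and $r=\Omega(t)$. Thus $N^{\Omega(t)}$ documents are necessary once $t$ exceeds a constant.

For labeled sample complexity, this exponent is tight up to a constant factor. After rounding, the pairs $(\phi,a)$ in Theorem 7 have descriptions of $N^{O(t)}$ bits. Least squares over all such pairs attains the bound in (b), up to an additional $\varepsilon$, from $N^{O(t)}$ labeled documents.

Some shortening of the documents is also necessary.

**Proposition 9.** *For all large $M$, there is a topic model with $V\le M^4$ and contrastive dimension $1$ at length $M$ with the following property. Every embedding of $M$-word documents of dimension at most $2^M$ has squared linear approximation error at least $1/1600$ for the posterior mean of some $F\in[0,1]$.*

*Proof.* Take a prime $p\in[M^2/8,M^2/4]$ and a uniform polynomial $c$ of degree less than $M$ over $\mathbb F_p$. Let $\theta$ be uniform on the words $(i,c(i))$.

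The posterior means of the $p^M$ characters of $c$ are orthogonal. Their squared norms are the nonzero eigenvalues of $\mathcal K$. Each equals the probability that the observed positions determine the corresponding linear functional of $c$.

With probability $e^{-M^2/(2p)}+o(1)\in[0.01,0.2]$, all $M$ positions are distinct and determine $c$. A fixed nonzero functional is determined by fewer than $M$ distinct positions with probability at most $M/p$. Indeed, given at most $M-2$ earlier positions, at most one new position can make it determined, because any $M$ evaluations are linearly independent. So all eigenvalues from nontrivial characters lie in $[0.01,1/2)$.

Add the constant function to the embedding. The posterior mean of some character has at least half its squared norm outside the resulting span. Take the real or imaginary part of that character and rescale it to $[0,1]$. ∎

## 7 Discussion

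For topic models, a bound on the number of large contrastive eigenvalues implies that the posterior of a somewhat shorter document has a compact description, and that this description can be found from unlabeled data. The result also covers random subsampling, with replacement, of arbitrary discrete data: take $\theta$ to be uniform on the position–token pairs of a data point.

The analysis has clear limits. The ratio $M/m$ must be a large power of $\log N$, and we do not know whether a constant ratio suffices. The running-time exponent is $O(t^4)$, while the lower bound is $\Omega(t)$. The algorithm also solves eigenvalue problems explicitly, and whether gradient training of a standard encoder has a comparable guarantee remains open.

## A Proofs

### A.1 Proof of the splitting lemma (Lemma 3)

**Choosing a threshold.** Let $E$ be an event and $Z$ a random variable with $P(E,Z<a)\ge\gamma^2$ and $P(E,Z\ge a+1/4)\ge\gamma^2$. Tile $[a,a+1/4)$ by windows of width $2\delta$.

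The function $\zeta\mapsto\log[P(E,Z<\zeta)/P(E,Z\ge\zeta)]$ increases by at most $2\ell$ over this interval. It therefore increases by at most $16\delta\ell$ across some window. The midpoint $\zeta$ of that window satisfies
$$P(E,\ \zeta-\delta\le Z<\zeta+\delta)\le\frac1{400\ell}\min\{P(E,Z<\zeta),P(E,Z\ge\zeta)\}.\tag{6}$$
If only the upper-tail hypothesis holds, apply the same argument to $-\log P(E,Z\ge\zeta)$. This gives (6) with $P(E,Z\ge\zeta)$ in place of the minimum.

**The spectral test.** If $C$ is accepted, then $\Psi_y(h)\le2\gamma^{3/4}N^{2T}\|h\|_\infty^2$ for all $h$ of degree at most $T$. So $\nu_C$ is $T$-flat.

Otherwise, the selected $h$ has
$$\Psi_y(h)\ge\tfrac12\gamma^{3/4}N^{-2T}\gamma^{1/10}>10\gamma.$$
By Lemma 2, it separates $\nu_C$.

**A separating function gives a split.** Suppose $h$ separates $\nu_C$ and $C$ has mass at least $1/(200D)$. Put $H_\pm=H\pm(2\sigma_h+\gamma)$. Choose a quantile $c_0$ with
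$$\nu_C(H_->c_0)\le\gamma\le\nu_C(H_-\ge c_0).$$
Separation gives $\nu_C(H_+<c_0)>\gamma$. In particular, $|c_0|\le1$.

Let $c$ be the multiple of $\gamma$ nearest to $c_0$. By Chebyshev's inequality, $P(\bar h\ge c\mid\theta)$ is at least $3/4$ when $H_-\ge c_0$, and at most $1/4$ when $H_+<c_0$. Hoeffding's inequality then shows that both $P_\nu(C,Z\ge5/8)$ and $P_\nu(C,Z<3/8)$ are at least $\gamma/(200D)-\gamma^4\ge\gamma^2$.

By (6), some $\zeta$ satisfies (3) with a factor of two to spare, so the estimates certify it. Every cell has mass at least $\gamma^3$, so there are at most $\gamma^{-3}$ splits.

This argument did not use the degree of $h$. For the cohesive statement, run the ideal procedure that splits a cell of mass at least $1/(150D)$ whenever any function separates it, and accepts it otherwise. The rest of the proof applies to both procedures.

**The partition is stable.** Let $z,z'$ be independent segments given $\theta\sim\nu$. If they end in different cells, they part at some split. At that split, either $Z(z)$ lies in the window or $|Z(z)-Z(z')|\ge\delta$.

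A point lies in the lighter side of at most $\ell$ splits. By (3), the window masses therefore sum to at most $1/200$. The other event has probability at most $\gamma^4$ per split, by (1). So $z$ and $z'$ end in different cells with probability at most $1/100$.

**Accepted cells carry half the mass.** Unaccepted final cells have mass below $1/(100D)$. Suppose their total mass exceeds $1/2$. Group them into at least $24D$ disjoint sets $S_i$, each of mass between $1/(100D)$ and $2/(100D)$.

Put $f_i(\theta)=P(z\in S_i\mid\theta)$. Stability gives $\sum_i\mathbb E_\nu f_i(1-f_i)\le1/100$. If $\nu(f_i\ge0.8)<1/(200D)$, then $\mathbb E_\nu f_i(1-f_i)\ge1/(1000D)$. This can happen for at most $10D$ indices. Hence $n\ge14D$ indices satisfy $\nu_\star(f_i\ge0.8)\ge\gamma/(200D)$.

Now work under $\nu_\star$. An $M$-word document contains $R$ disjoint segments. Let $Z_i$ be the fraction of them in $S_i$. For each of the $n$ indices, Hoeffding's inequality gives $P(Z_i\ge3/4)\ge\gamma^2$.

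The one-sided form of (6) provides $\zeta_i\in(1/2,3/4)$. The events $E_i=\{Z_i\ge\zeta_i\}$ are disjoint. For a positive pair $x,x'$,
$$P(x\in E_i,\ x'\notin E_i)\le P(E_i)/(400\ell)+\gamma^4\le P(E_i)/10.$$
The normalized indicators $e_i$ of these events are orthonormal and satisfy $\langle e_i,\mathcal Ke_i\rangle\ge0.9$. Assumption 1 gives $\sum_i\langle e_i,\mathcal Ke_i\rangle\le(n+D)/2$, which contradicts $n\ge14D$. ∎

### A.2 Proof of the decay lemma (Lemma 4)

For $u$ on $\mathcal V^s$, let $u=\sum_{S\subseteq[s]}u_S$ be its Hoeffding decomposition under $\theta^{\otimes s}$. The components depend on $\theta$. Put
$$A_n(u)=\mathbb E_\nu\sum_{|S|=n}\|u_S\|_\theta^2,\qquad A_{\le i}(u)=\sum_{n\le i}A_n(u).$$
Then $\sum_nA_n(u)=\|u\|^2$. Subtracting a function of degree at most $n$ leaves all higher levels unchanged.

Let $\beta=m/B$, and view functions of $s$ words as functions of $m$ words. Symmetrization does not increase the norm at any level. By the variance formula for U-statistics (Hoeffding, 1948), block averaging of a symmetric function multiplies its squared level-$n$ norm by $\binom mn/\binom Bn\le\beta^n$. Hence
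$$\sigma_h^2(\theta)\le\sum_{S\ne\emptyset}\beta^{|S|}\|h_S\|_\theta^2.\tag{7}$$

**Reducing one level.** Let $u$ be symmetric of degree at most $d$, and let $n\le\min(T,s)$. For $y\in\mathcal V^n$ define
$$h_y=\prod_{i\le n}(\mathsf S_{i,y_i}-\mathrm{Id})\,u,$$
where $\mathsf S_{i,v}$ substitutes $v$ for word $i$. This function does not depend on $\theta$. It has degree at most $d$, supremum norm at most $2^n\|u\|_\infty$, and conditional mean $u_{[n]}(y)$.

For $I\subseteq[n]$ and $S\subseteq[s]\setminus[n]$, the component of $h_y$ on $I\cup S$ is
$$(-1)^{|I|}u_{[n]\cup S}(x_I,y_{[n]\setminus I},x_S).$$
Average (7) over $y\sim\theta^{\otimes n}$, and use $\binom sn\binom{s-n}b=\binom s{n+b}\binom{n+b}n$. This gives
$$\binom sn\mathbb E_\nu\sum_y\theta^y\sigma_{h_y}^2\le\big((1+\beta)^n-1\big)A_n(u)+(1+\beta)^n\sum_{b\ge1}\binom{n+b}n\beta^bA_{n+b}(u).$$

Let $c_y$ attain the minimum in $\Psi_y(h_y)$; it is symmetric in $y$. Put $p(x)=\sum_{|S|=n}c_{x_S}$. The component $(u-p)_{[n]}$ is an orthogonal projection of $y\mapsto u_{[n]}(y)-c_y$, so
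$$A_n(u-p)\le\binom sn\sum_y\mathbb E_\nu\,\theta^y\big(u_{[n]}(y)-c_y\big)^2.$$
Now use flatness, $T\beta\le1/32$ and $\binom{n+b}n\le(T+1)^b$ to obtain
$$A_n(u-p)\le\tfrac12A_n(u)+9\sum_{b\ge1}((T+1)\beta)^bA_{n+b}(u)+e(u),\qquad e(u)=N^T\sqrt\gamma\,\|u\|_\infty^2.\tag{8}$$
Levels above $s$ vanish, so they need no such bound.

**Reducing all low levels.** Let $r=\Pi_dF-\Pi_jF$. Then $\|r\|\le1$, $\|r\|_\infty\le2N^{2T}$, and $r$ is orthogonal to all functions of degree at most $j$.

Fix $i\le j$. Starting from $r$, for $n=i,i-1,\dots,0$, subtract a symmetric function of degree at most $n$ that minimizes $A_n$. Call the result $u$. Later steps leave level $n$ unchanged, so no such subtraction can lower $A_n(u)$. With $\kappa=\rho/8$, (8) therefore gives
$$A_n(u)\le\sum_{b\ge1}\kappa^bA_{n+b}(u)+2e(u)\qquad(n\le i).$$
Downward induction on $n$ yields $A_n(u)\le\sum_{b>i}(2\kappa)^{b-n}A_b(r)+4e(u)$. Summing over $n\le i$,
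$$A_{\le i}(u)\le\sum_{b\ge1}(\rho/2)^bA_{i+b}(r)+4(T+1)e(u).\tag{9}$$

By (2), $\|u\|_\infty\le\|r\|_\infty+N^{2T}(\|u\|+1)$. Also $\|u\|^2\le A_{\le i}(u)+1$. The last term of (9) is thus at most $\frac14\gamma^{1/3}(1+A_{\le i}(u))$. It follows that $A_{\le i}(u)\le3$, so this term is at most $\gamma^{1/3}$.

**Using orthogonality.** Since $r$ is orthogonal to $r-u$, we have $\|r\|\le\|u\|$. The two functions agree above level $i$, so $A_{\le i}(r)\le A_{\le i}(u)$. Hence, for every $i\le j$,
$$A_{\le i}(r)\le\sum_{b\ge1}(\rho/2)^bA_{\le i+b}(r)+\gamma^{1/3}.$$
The bound $A_{\le i}(r)\le\rho^{j+1-i}\|r\|^2+2\gamma^{1/3}$ is trivial for $i>j$. It follows for all $i$ by downward induction.

Finally, $\|r\|^2=\mathbb E[Fr]\le A_0(r)^{1/2}$. Thus $\|r\|^4\le\rho^{j+1}\|r\|^2+2\gamma^{1/3}$, which gives
$$\|r\|^2\le\rho^{j+1}+2\gamma^{1/6}\le2\rho^{j+1}.\qquad∎$$

### A.3 Proof of the Bayes rule lemma (Lemma 6)

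Fix $s$ and $v$, and write $q=q(\cdot,v)$ and $X=X_s$. Subscripts on norms indicate $L^2(P_\mu)$ or $L^2(P_\nu)$.

**Approximations within the piece.** For $\lambda\in[\tau^2,\tau^{-2}]$, let $\mu_\lambda\propto(\theta_v+\lambda(1-\theta_v))\mu$. Its density relative to $\mu$ lies in $[\tau^2,\tau^{-2}]$, so it is $\infty$-flat by Lemma 2. Under $\mu_\lambda$, the posterior mean of $\theta_v/(\theta_v+\lambda(1-\theta_v))$ is
$$u_\lambda=\frac q{q+\lambda(1-q)}.$$
By Lemma 4, for $j\le T$, the function $u_\lambda$ is within $\tau^{-1}\rho^{j/2}$ of a degree-$j$ function in $\|\cdot\|_\mu$. Note that $u_1=q$ and
$$\sqrt{q(1-q)}=\frac1\pi\int_0^\infty\frac{u_\lambda-u_1}{1-\lambda}\,\frac{d\lambda}{\sqrt\lambda},\qquad0\le\frac{u_\lambda-u_1}{1-\lambda}=\frac{q(1-q)}{q+\lambda(1-q)}\le\min(1,\lambda^{-1}).$$
Let $g$ be this expression with the integral restricted to $\lambda\in[\tau^2,\tau^{-2}]$ and $|\lambda-1|\ge\tau$. Then $0\le g\le1/2$ and $|g^2-q(1-q)|\le2\tau$. Moreover, $g$ is within $2\tau^{-3}\rho^{j/2}$ of a degree-$j$ function in $\|\cdot\|_\mu$.

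Let $a,p$ be the $L^2(P_\mu)$ projections of $q,g$ onto degree $t_1$. Let $a',p'$ be their projections onto degree $t_2$. By (1), the first two errors are at most $\tau$, and the last two are at most $\tau N^{-2t_1}$. By (2), $|a|,|p|\le N^{2t_1}$. Therefore the polynomials
$$b_1=a-a',\qquad b_2=p-p',\qquad b_3=a(1-a')-pp'$$
satisfy $\|b_i\|_\mu\le6\tau$. They have degree at most $2t_2$ and supremum norm at most $N^{5t_2}$.

**Transfer to $\nu$.** Let $|F|\le1$ and $i\in\{2,3\}$. Suppose $\|b\|_\infty\le N^{5t_i}$ and $\deg(bh)\le T$. Then $\mathbb E_\nu[Fbh]=\mathbb E_\nu[(\Pi_TF)bh]$, so Lemma 4 and (1) give
$$\big|\mathbb E_\nu[(F-\Pi_{t_{i+1}}F)\,bh]\big|\le\tau\|h\|_\nu.\tag{10}$$
Take $F=G$, $i=2$ and $h=Xb$, for $b\in\{a,b_1,b_2,b_3\}$. Since $\|Gb\|_\nu\le\|b\|_\mu$, we get $\|Xb\|_\nu\le\|b\|_\mu+\tau$. Thus
$$\|X\|_\nu\le1,\qquad\|Xa\|_\nu\le2,\qquad\|Xb_i\|_\nu\le7\tau.$$

**Positivity.** Let $a_+$ and $a_-$ be the positive and negative parts of $a$. We have $a(1-a)=b_3+pp'-ab_1$ and $pp'\ge-b_2^2/4$. Hence
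$$a_-^2\le|b_3|+b_2^2/4+|ab_1|.$$
Multiplying by $X^2$ and applying Cauchy–Schwarz gives $\|Xa_-\|_\nu\le5\sqrt\tau$. Also $\|a_-\|_\mu\le\tau$, since $q\ge0$.

By linearity of projection, $\sum_va(x,v)=1$. Define
$$\hat q(x,v)=\frac{a_+(x,v)}{\sum_{v'}a_+(x,v')}.$$
Then $\sum_v|a-\hat q|=2\sum_va_-$. Consequently
$$\mathbb E_\mu|\hat q-q|\lesssim\tau,\qquad\mathbb E_\nu|X(a-\hat q)|\lesssim\sqrt\tau.\tag{11}$$

**The update.** Put $X'(x)=X_{s+1}(xv)$ and $h=Xa-X'Y$, which has degree at most $t_3+t_4$. Write $\approx$ for equality up to $\tau\|h\|_\nu$. Under $P_\nu$,
$$\begin{aligned}
\mathbb E[Xah]&\approx\mathbb E[Gah]\approx\mathbb E[G\theta_vh]=\mathbb E\big[G\,1[x_{s+1}=v]\,h\big]\\
&\approx\mathbb E\big[X_{s+1}\,1[x_{s+1}=v]\,h\big]=\mathbb E[\theta_vX'h]\approx\mathbb E[YX'h].
\end{aligned}$$
The second approximation holds because $\alpha|\mathbb E_\mu[(q-a)h]|\le\tau\|h\|_\nu$. The other three are instances of (10), with $(F,b,i)$ equal to $(G,a,2)$, $(G,1[x_{s+1}=v],2)$ and $(\theta_v,X',3)$ respectively.

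The two ends of the chain differ by $\|h\|_\nu^2$, so $\|h\|_\nu\le4\tau$. Together with (11), this proves the lemma. ∎
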